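# Degree fluctuations and frustration in diluted spin systems with random signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare diluted Ising systems that have the same interactions and the same finite mean degree, but different degree distributions. The clauses are integrable, their law is invariant under sign changes of the arguments, and there is no external field. This covers the $p$-spin model with symmetric couplings and random K-SAT, for all $p$ and $K$. We prove that at every temperature, including zero, the free energy density is asymptotically monotone in the generating function of the degrees on $[-1,1]$. In particular, Poissonian degrees are optimal among all mixed Poisson laws, and fixed odd degrees do at least as well. The negative half of the interval cannot be dropped: in the $\pm1$ Viana–Bray model, broadening the degree distribution can strictly lower the ground state energy. The proof uses an interpolation that cuts and pastes spins instead of clauses.

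## 1. Introduction

Interpolation is one of the main rigorous tools for mean field disordered systems. It was introduced by Guerra and Toninelli for fully connected models [1], and adapted to diluted models with Poissonian degrees in [2,3]. Franz, Leone and Toninelli [4] then treated random graphs with a general degree distribution. To study the thermodynamic limit they used a cut and paste procedure, in which pairs of clauses are reconnected while every spin keeps its degree.

Much is now known about each such ensemble. Bayati, Gamarnik and Tetali [5] and Salez [6] proved that the limit exists for large classes of models. Salez also showed that the limiting free energy is convex under mixtures of degree distributions. Further replica bounds for prescribed degrees are given in [7], and a variational formula for regular graphs in [8]. For Poissonian degrees, the Mézard–Parisi formula has recently been established for the even $p$-spin model and for K-SAT [9].

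These results leave aside a question that arises as soon as the degrees are allowed to be non-Poissonian. *With a given number of clauses per spin, which of two degree distributions has the lower free energy?* Convexity does not compare two given distributions, and the variational formulae cannot in general be evaluated in the glassy phase. The comparisons we know concern special situations. The extremal cuts of regular and Poissonian graphs agree up to $o(\sqrt d)$ per vertex at large mean degree $d$ [10]. For homogeneous linear equations over a field, there is an explicit rank formula in terms of the generating function of the degrees on $[0,1]$ [11].

One might guess that degree fluctuations always raise the free energy, since a spin with $k$ couplings of random sign gains an energy of order $\sqrt k$, a concave function of $k$. However, Boettcher [12] found numerically that the ground state energies of $\pm1$ spin glasses on regular graphs follow different curves for even and odd degrees.

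In this paper we show that the guess is false, and that it becomes true when fluctuations are measured in a way that sees parity. Among distributions with the same mean, the one with the smaller generating function on the whole of $[-1,1]$ has the smaller free energy. Apart from integrability, the only assumption is that the clauses have random signs. We need no information on replica symmetry breaking, and the restriction to even $p$ of [4] does not arise.

The idea is to regard a spin as two half-spins tied by an infinitely strong bond. Since the clauses have random signs, this bond may be given a random sign too. It is then a two-body spin glass interaction, whatever the clauses are, and it can be cut and pasted. Doing so changes the degrees and leaves the clauses in place.

Several ingredients are borrowed. The positivity of the remainder is the multi-overlap computation of [4], and the random walk that organizes the steps follows [5,6]. Lemma 8 uses the classical Lévy–Khintchine representation on the semigroup $\mathbb N$ [13]. For non-interacting spins at zero temperature, our basic inequality reduces to the known fact that $|x-y|$ is a kernel of negative type.

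Section 2 contains the definitions and the results. Section 3 constructs the interpolation, and Section 4 controls its remainder. In Section 5 we determine which changes of the degrees the interpolation can produce. Section 6 gives the applications, Section 7 the counterexamples, and Section 8 the conclusions.

## 2. Models, notations and results

### 2.1 The models

Fix $p\ge1$. A *clause* is a random function $H_J:\{\pm1\}^p\to\mathbb R$. Throughout the paper we assume:

- **(A1)** $h:=E\max|H_J|<\infty$.
- **(A2)** For all fixed signs $\epsilon_1,\dots,\epsilon_p$, the random function $H_J(\epsilon_1S_1,\dots,\epsilon_pS_p)$ has the same law as $H_J$.

One example is the $p$-spin model, $H_J=JS_1\cdots S_p$ with $J$ symmetric and integrable. Its case $p=2$ is the Viana–Bray model. Another is K-SAT, where $K=p$ and $H_J=\prod_l(1+J_lS_l)/2$ with independent fair signs $J_l$.

Given a list of degrees $\mathbf k=(k_1,\dots,k_N)$, attach $k_i$ *sockets* to the spin $S_i$. Order all the sockets uniformly at random and divide them into consecutive blocks of $p$, discarding an incomplete last block. Each block carries an independent copy of $H_J$, evaluated at the spins of its sockets. The Hamiltonian $\mathcal H$ is the sum of these clauses.

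When the degrees are i.i.d. with a law $\mu$ of finite mean, we put

$$F_N(\mu)=-\frac1{\beta N}E\log\sum_{\mathbf S}e^{-\beta\mathcal H(\mathbf S)},\qquad g_\mu(x)=\sum_{k\ge0}\mu_kx^k .$$

For $\beta=\infty$, $F_N(\mu)$ means $N^{-1}E\min\mathcal H$. We write $\mathrm{Po}(d)$ for the Poisson law of mean $d$, and $\delta_d$ for the law of the constant degree $d$.

### 2.2 Notations

We denote Gibbs averages by $\omega$, their products over replicas by $\Omega$, and the uniform average over spin configurations by $\mathrm{Av}$. For a list of any length let

$$\Phi(\mathbf k)=-\beta^{-1}E\log\mathrm{Av}\,e^{-\beta\mathcal H},$$

or $E\min\mathcal H$ if $\beta=\infty$. Spins of degree zero do not affect $\Phi$.

Adding one socket changes $\Phi$ by at most $3h$. Indeed, a uniform order of the enlarged set is obtained by putting the new socket last and exchanging it with a uniformly chosen socket, possibly itself. This modifies at most one old clause and creates at most one new clause. Hence, if two lists contain $N_k$ and $N'_k$ spins of degree $k$,

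$$|\Phi(\mathbf k)-\Phi(\mathbf k')|\le3h\sum_kk\,|N_k-N'_k|. \tag{1}$$

Let $\mathcal X$ be the Banach space of real sequences $(z_k)_{k\ge1}$ with norm $\|z\|=\sum_k k|z_k|$. A sequence indexed by $k\ge0$ is viewed in $\mathcal X$ by dropping its coordinate $0$. For $z\in\mathcal X$ and $x\in[-1,1]$ put

$$\Gamma_z(x)=\sum_{k\ge1}z_k\,[\,x^k-1+k(1-x)\,].$$

For a probability law of mean $d$, this is $\Gamma_\mu(x)=g_\mu(x)-1+d(1-x)$.

A *profile* is a nonnegative element $\lambda$ of $\mathcal X$. Let $N\Phi_N(\lambda)$ be the value of $\Phi$ on the list with $\lfloor N\lambda_k\rfloor$ spins of degree $k$. We say that random lists $\mathbf k^{(N)}$ *have profile* $\lambda$ if $E\sum_kk|N_k/N-\lambda_k|\to0$. In that case (1) gives

$$N^{-1}E\,\Phi(\mathbf k^{(N)})=\Phi_N(\lambda)+o(1). \tag{2}$$

By dominated convergence, $N$ i.i.d. degrees of law $\mu$ have profile $\mu$. Thus $F_N(\mu)=\Phi_N(\mu)-\beta^{-1}\log2+o(1)$. Equation (2) also transfers our results to deterministic degrees. It identifies $\mathrm{Po}(d)$ with the usual model of $\lfloor dN/p\rfloor$ clauses on uniformly chosen spins.

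Finally, we write

$$\lambda'\lesssim\lambda\quad\text{if}\quad\limsup_{N\to\infty}\,[\Phi_N(\lambda')-\Phi_N(\lambda)]\le0 .$$

This relation is transitive. By (1), it is preserved under limits of $\lambda$ and $\lambda'$ in $\mathcal X$.

### 2.3 Results

**Theorem 1.** *Assume (A1) and (A2), and let $0<\beta\le\infty$. If $\mu$ and $\nu$ have the same finite mean and $g_\nu(x)\le g_\mu(x)$ for all $x\in[-1,1]$, then*

$$F_N(\nu)\le F_N(\mu)+o(1). \tag{3}$$

The existence of the thermodynamic limit is not assumed.

**Corollary 2.** *Assume (A1) and (A2), and let $0<\beta\le\infty$.*

*(a) Inequality (3) holds for $\nu=\mathrm{Po}(d)$ and every mixed Poisson law $\mu$ of mean $d$.*

*(b) For odd $d$, it holds for $\nu=\delta_d$ and every $\mu$ of mean $d$ with $g_\mu\ge0$ on $[-1,0]$. This includes Poisson laws, mixed Poisson laws and all laws on the even integers.*

*(c) If $P(H_J\equiv0)\ge1/2$, then $[-1,1]$ may be replaced by $[0,1]$ in Theorem 1. In this case the law of mean $d$ on $\{\lfloor d\rfloor,\lceil d\rceil\}$ satisfies (3) against every $\mu$ of mean $d$.*

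*(d) In the Viana–Bray model, where $F=\lim_N F_N$ exists, $d\mapsto F(\mathrm{Po}(d))$ is convex, and*

$$2F(\delta_d)\le F(\delta_{d-1})+F(\delta_{d+1})\qquad\text{for odd }d. \tag{4}$$

The next result gives strict inequalities. For the $p$-spin model with mean degree $d$, we measure frustration by the excess over the paramagnetic free energy,

$$f_N(\mu)=F_N(\mu)+\beta^{-1}\log2+\frac dp\,\chi,\qquad\chi=\beta^{-1}E\log\cosh\beta J .$$

At $\beta=\infty$ we set $\chi=E|J|$. For K-SAT at $\beta=\infty$ we set $\chi=0$, so that $f_N$ is the expected minimal number of violated clauses per spin.

**Theorem 3.** *Consider the $p$-spin model with $0<\beta\le\infty$, or K-SAT with $\beta=\infty$. Suppose that $\mu$ and $\nu$ have the same finite mean and that $\Gamma_\nu\le\kappa\,\Gamma_\mu$ on $[-1,1]$, where $0<\kappa\le1$. Then*

$$f_N(\nu)\le\kappa\,f_{\lfloor\kappa N\rfloor}(\mu)+o(1).$$

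*For odd $d$, this applies to $\nu=\delta_d$ and $\mu=\mathrm{Po}(d)$ with some $\kappa<1$ that depends only on $d$.*

For instance, take the $\pm1$ Viana–Bray model at $\beta=\infty$. The usual bound on a maximum of $2^N$ subgaussian variables gives $\lim f_N(\mathrm{Po}(d))\ge d/2-\sqrt{d\log2}$, which is positive for $d\ge3$. So for every odd $d\ge3$, the random $d$-regular graph has a strictly lower ground state energy density than the Erdős–Rényi graph of mean degree $d$.

Parity cannot be removed from these statements.

**Theorem 4.** *Let $J=\pm1$ be a fair sign and let $\beta=\infty$.*

*(a) In the Viana–Bray model there are finitely supported laws such that $\mu$ is a mean-preserving spread of $\nu$, and yet $F(\mu)<F(\nu)$. In particular, $g_\nu\le g_\mu$ on $[0,1]$ does not suffice in Theorem 1.*

*(b) For the one-spin clause $H_J=JS_1$ and every even $d\ge2$, $F_N$ does not depend on $N$ and $F_N(\mathrm{Po}(d))<F_N(\delta_d)$.*

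Thus $\delta_d$ does at least as well as $\mathrm{Po}(d)$ in all models satisfying (A1) and (A2) if and only if the positive integer $d$ is odd.

## 3. An interpolation that cuts and pastes spins

Until Section 5.3 we assume that $\beta<\infty$ and that $|H_J|\le B$ for a constant $B$.

### 3.1 Half-spins and their pairings

Fix any Hamiltonian $\mathcal H$ on a finite set of spins. Single out two disjoint groups $\mathcal I_1,\mathcal I_2$ of $2n$ spins each, which we call *half-spins*. Suppose that flipping one half-spin changes $\mathcal H$ by at most $2w$.

A *pairing* $\pi$ is a collection of disjoint pairs of half-spins, not necessarily covering all of them. Give its pairs independent fair signs $\epsilon_{ij}$ and define

$$\varphi(\pi)=-\frac1\beta E_\epsilon\log\mathrm{Av}\Big[e^{-\beta\mathcal H}\prod_{\{i,j\}\in\pi}(1+\epsilon_{ij}S_iS_j)\Big]. \tag{5}$$

Each factor imposes $S_j=\epsilon_{ij}S_i$. Its nonzero value, $2$, turns the uniform average over the two half-spins into the uniform average over one spin.

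Let $\varphi(n_1,n_2,n_b)$ be the average of $\varphi(\pi)$ over all pairings with $n_1$ pairs inside $\mathcal I_1$, $n_2$ pairs inside $\mathcal I_2$ and $n_b$ bridges between the groups. One step of the interpolation replaces a bridge by an internal pair, in a group chosen by a fair coin. Its mean effect is the remainder

$$R(n_1,n_2,n_b)=\tfrac12\varphi(n_1+1,n_2,n_b)+\tfrac12\varphi(n_1,n_2+1,n_b)-\varphi(n_1,n_2,n_b+1).$$

We prove the following estimates in Section 4.

**Lemma 5.** *(i) Raising one argument of $\varphi$ by one increases it by an amount in $[0,w]$.*

*(ii) If $s\ge2$ and $2\max(n_1,n_2)+n_b\le2n-s$, then*

$$R(n_1,n_2,n_b)\ge-\frac{\log s+\sinh^2(\beta w)}{2\beta s}.$$

Take $n\ge2$, $s=\lceil n^{2/3}\rceil$ and $T=2n-2s$. Let $n_1(t)$ and $n_2(t)$ count the heads and the tails in $t$ fair coin tosses. Let $\tau$ be the first time at which $|n_1(t)-n_2(t)|=s$, or $T$ if this has not happened earlier. Summing the mean effects of the steps gives

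$$\varphi(0,0,T)=E\,\varphi\big(n_1(\tau),n_2(\tau),T-\tau\big)-E\sum_{t<\tau}R\big(n_1(t),n_2(t),T-t-1\big). \tag{6}$$

For $t<\tau$ we have

$$2\max(n_1(t),n_2(t))+T-t-1=T-1+|n_1(t)-n_2(t)|\le2n-s .$$

Lemma 5(ii) therefore applies to every term of the sum, which is at least $-O(n^{1/3}\log n)$.

Next, $n_1(\tau)$ and $n_2(\tau)$ are at most $(T+s)/2\le n$. By Lemma 5(i), the first term on the right of (6) is at most $\varphi(n,n,0)+wE(T-\tau)$. Kolmogorov's maximal inequality gives

$$E(T-\tau)\le T\,P(\tau<T)\le T^2/s^2\le4n^{2/3}.$$

Finally, $\varphi(0,0,2n)\le\varphi(0,0,T)+2sw$. Altogether,

$$\varphi(0,0,2n)\le\varphi(n,n,0)+C(\beta,w)\,n^{2/3}. \tag{7}$$

### 3.2 The elementary change of degrees

We now average (7) over the Hamiltonian. Let $*$ denote convolution on $\{0,1,2,\dots\}$, and let $c^+$, $c^-$ be the positive and negative parts of a sequence $c$.

**Proposition 6.** *Let $c=(c_0,\dots,c_L)$ be real with $\sum_jc_j=0$. For every profile $\lambda$,*

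$$\lambda+2\,c^+*c^-\ \lesssim\ \lambda+c^+*c^++c^-*c^- . \tag{8}$$

The right side exceeds the left side by $c*c$. For example, replacing equally many spins of degrees $2j$ and $2l$ by spins of degree $j+l$ does not raise the free energy.

*Proof.* Put $m=\sum_jc_j^+=\sum_jc_j^-$, which we may assume positive, and $n=\lfloor m^2N\rfloor$. Start from a list with profile $\lambda$. Append a group $\mathcal I_1$ of $2n$ spins with i.i.d. degrees of law $c^+/m$. Append an independent group $\mathcal I_2$ of $2n$ spins with i.i.d. degrees of law $c^-/m$. Build $\mathcal H$ on the whole list. Every realization satisfies (7) with $w=LB$.

Fix the degrees, a pairing $\pi$, its signs and the order of the sockets. Substituting $S_j=\epsilon_{ij}S_i$ multiplies the arguments of each clause by fixed signs. By (A2) and independence, this does not change the joint law of the clauses. The order of the sockets is uniform however they are grouped into spins. Therefore the average of $\varphi(\pi)$ over the clauses and the order is exactly $\Phi$ of the list in which each pair $\{i,j\}\in\pi$ is replaced by one spin of degree $k_i+k_j$.

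A pairing of type $(n,n,0)$ produces independent degrees, $n$ of law $c^+*c^+/m^2$ and $n$ of law $c^-*c^-/m^2$. A pairing of type $(0,0,2n)$ produces $2n$ independent degrees of law $c^+*c^-/m^2$. The resulting lists have the two profiles in (8). Average (7), divide by $N$ and use (2). ∎

## 4. The remainder $R$

We prove Lemma 5. Fix a pairing $\pi$, and let $\omega$ be the Gibbs average for the weight in (5). For distinct unpaired half-spins $i,j$, averaging over the new sign gives

$$\Delta_{ij}:=\varphi(\pi\cup\{\{i,j\}\})-\varphi(\pi)=-\frac1{2\beta}E_\epsilon\log\big(1-\omega(S_iS_j)^2\big).$$

Since $i$ is unpaired, the mean of $S_i$ given all the other spins has modulus at most $\tanh\beta w$. Hence $|\omega(S_iS_j)|\le\tanh\beta w$, and

$$0\le\Delta_{ij}\le\beta^{-1}\log\cosh\beta w\le w .$$

Adding a uniformly chosen pair of a given kind to a uniform pairing of type $(n_1,n_2,n_b)$ produces a uniform pairing of the new type. Indeed, all old pairings have equally many extensions, and all new pairings have equally many predecessors. This proves (i).

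It also shows that $R$ is the average over $\pi$ of $\frac12D_{11}+\frac12D_{22}-D_{12}$. Here $D_{ab}$ is the mean of $\Delta_{ij}$ over distinct unpaired $i\in\mathcal I_a$ and $j\in\mathcal I_b$.

The formula for $\Delta_{ij}$ diverges on the diagonal, because the bonds are infinitely strong. We therefore put $\theta=1-1/s$ and define, for all unpaired $i,j$,

$$\tilde\Delta_{ij}=-\frac1{2\beta}E_\epsilon\log\big(1-\theta\,\omega(S_iS_j)^2\big).$$

Then $\tilde\Delta_{ii}=(\log s)/(2\beta)$. For $i\ne j$, the inequality $\log\frac{1-\theta y}{1-y}\le\frac{y}{s(1-y)}$ gives

$$0\le\tilde\Delta_{ij}\le\Delta_{ij}\le\tilde\Delta_{ij}+\frac{\sinh^2\beta w}{2\beta s}.$$

Let $\tilde D_{ab}$ be the mean of $\tilde\Delta_{ij}$ over all unpaired $i\in\mathcal I_a$ and $j\in\mathcal I_b$, diagonal included. Each group has at least $s$ unpaired members, so

$$D_{aa}\ge\tilde D_{aa}-\frac{\log s}{2\beta s},\qquad D_{12}\le\tilde D_{12}+\frac{\sinh^2\beta w}{2\beta s}. \tag{9}$$

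Let $q_a^{(2r)}$ be the mean of $S_i^1\cdots S_i^{2r}$ over the unpaired $i\in\mathcal I_a$, where upper indices label replicas. Expanding the logarithm in an absolutely convergent series gives

$$\tilde D_{11}+\tilde D_{22}-2\tilde D_{12}=\frac1{2\beta}\sum_{r\ge1}\frac{\theta^r}r\,E_\epsilon\,\Omega\Big[\big(q_1^{(2r)}-q_2^{(2r)}\big)^2\Big]\ge0 .$$

Together with (9), this proves (ii). ∎

The expression is a square because a spin was cut into two parts. The size of the clauses plays no role.

## 5. From elementary changes to generating functions

Let $\mathcal C\subset\mathcal X$ be the set of finite sums of sequences $c*c$, where each $c$ is real, finitely supported and satisfies $\sum_{j\ge0}c_j=0$. It is a convex cone. Let $\overline{\mathcal C}$ be its closure.

### 5.1 Chaining the changes

The change (8) can be applied only when the spins it consumes are present. A small supply of extra spins removes this restriction.

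**Lemma 7.** *If $\lambda,\lambda'$ are profiles and $\lambda-\lambda'\in\overline{\mathcal C}$, then $\lambda'\lesssim\lambda$.*

*Proof.* Suppose first that $\lambda-\lambda'=\sum_{i=1}^rc^i*c^i$, with all $c^i$ supported in $\{0,\dots,L\}$. Fix $\eta>0$ and put $e=\eta\sum_{k=1}^{2L}\delta_k$. Starting from $\lambda+e$, subtract $c^1*c^1/Q,\dots,c^r*c^r/Q$ in turn, and perform this round $Q$ times. The last sequence is $\lambda'+e$.

Each round starts on the segment between $\lambda+e$ and $\lambda'+e$, where the coordinates $1,\dots,2L$ are at least $\eta$. Within a round these coordinates move by $O(1/Q)$, and the others do not move. For large $Q$, the current sequence therefore always dominates

$$\big((c^i)^+*(c^i)^++(c^i)^-*(c^i)^-\big)/Q$$

for each $i$. Every subtraction is then an instance of (8), with $c=c^i/\sqrt Q$. The number of subtractions does not depend on $N$, so transitivity gives $\lambda'+e\lesssim\lambda+e$. Now let $\eta\to0$.

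In general, choose $z^{(j)}\in\mathcal C$ converging to $\lambda-\lambda'$. The profiles $(\lambda'+z^{(j)})^+$ and $\lambda'+(\lambda'+z^{(j)})^-$ differ by $z^{(j)}$, and they converge to $\lambda$ and $\lambda'$ respectively. Apply the first case and pass to the limit. ∎

### 5.2 The changes that can be reached

**Lemma 8.** *A sequence $z\in\mathcal X$ belongs to $\overline{\mathcal C}$ if and only if $\sum_kkz_k=0$ and $\Gamma_z\ge0$ on $[-1,1]$.*

*Proof.* For $z=c*c$ we have $\sum_k kz_k=0$ and $\Gamma_z(x)=(\sum_jc_jx^j)^2$. Both conditions are preserved by sums and by limits in $\mathcal X$, so they are necessary.

Conversely, let $z$ satisfy the two conditions and suppose $z\notin\overline{\mathcal C}$. By the Hahn–Banach theorem there is a sequence $V_k=O(k)$, with $V_0=0$, such that

$$\sum_kV_kz_k<0,\qquad\sum_kV_ky_k\ge0\quad\text{for all }y\in\mathcal C .$$

Put $m_j=V_{j+2}-2V_{j+1}+V_j$. Take $y=c*c$ with $\sum_jc_jx^j=(1-x)\sum_jb_jx^j$. This shows that $\sum_{i,j}b_ib_jm_{i+j}\ge0$ for every finitely supported real $b$.

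By Hamburger's theorem, any real sequence with this property is the moment sequence of a finite positive measure on $\mathbb R$. Write $m_j=\int x^j\rho(dx)$. Since $m_{2j}=O(j)$, the measure $\rho$ is supported in $[-1,1]$.

Summing the second differences twice, we obtain

$$V_k=kV_1+\int\gamma_k\,d\rho,\qquad\gamma_k(x)=\sum_{j=0}^{k-2}(k-1-j)\,x^j .$$

The same summation applied to the sequence $x^k$ gives $(1-x)^2\gamma_k(x)=x^k-1+k(1-x)$.

The coefficients of $\gamma_k$ are positive and decreasing, so $\gamma_k\ge0$ on $[-1,1]$. Moreover $\int\gamma_k\,d\rho=O(k)$, while $\gamma_k(1)=k(k-1)/2$. Hence $\rho(\{1\})=0$. Since $\sum_k|z_k|\int\gamma_k\,d\rho<\infty$, Fubini's theorem yields

$$\sum_kV_kz_k=\int_{[-1,1)}\frac{\Gamma_z(x)}{(1-x)^2}\,\rho(dx)\ge0 ,$$

a contradiction. ∎

### 5.3 Proof of Theorem 1

Lemmas 7 and 8 show that, for any two profiles,

$$\|\lambda'\|=\|\lambda\|\ \text{ and }\ \Gamma_{\lambda'}\le\Gamma_\lambda\text{ on }[-1,1]\quad\Longrightarrow\quad\lambda'\lesssim\lambda . \tag{10}$$

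We now remove the two provisional assumptions. Replacing $H_J$ by $H_J\mathbf 1\{\max|H_J|\le B\}$ preserves (A2). It changes $\Phi_N(\lambda)$ by at most

$$\|\lambda\|\,E\big[\max|H_J|\,\mathbf 1\{\max|H_J|>B\}\big],$$

which tends to zero as $B\to\infty$, uniformly in $N$. The values of $\Phi_N(\lambda)$ at $\beta$ and at $\infty$ differ by at most $\|\lambda\|\beta^{-1}\log2$. Thus (10) holds under (A1) and (A2) for all $0<\beta\le\infty$.

For probability laws with equal means, $\Gamma_\mu-\Gamma_\nu=g_\mu-g_\nu$. Theorem 1 follows. ∎

## 6. Consequences for Poissonian and regular graphs

### 6.1 Proof of Corollary 2

(a) If $\mu$ is Poisson with a random parameter $\Lambda$ of mean $d$, Jensen's inequality gives $g_\mu(x)=Ee^{\Lambda(x-1)}\ge e^{d(x-1)}$ on $[-1,1]$.

(b) On $(0,1]$, Jensen's inequality gives $g_\mu(x)\ge x^d$. On $[-1,0]$ we have $g_\mu(x)\ge0\ge x^d$, because $d$ is odd.

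(c) Let $q=P(H_J\not\equiv0)$, which we may assume to lie in $(0,1/2]$. Erase the null clauses together with their sockets, and also the discarded sockets. The surviving clauses have the conditional law of $H_J$, which satisfies (A1) and (A2). Given the set of surviving sockets, their order is uniform. Given its size, this set is a uniform subset of all the sockets.

The size is $q\sum_ik_i$ up to an error of mean $O(\sqrt N)$. We can therefore couple the set with an independent $q$-thinning of the sockets, so that the two differ in $O(\sqrt N)$ sockets on average. By the one-socket bound of Section 2.2, $F_N(\mu)$ equals, up to $o(1)$, the free energy of the conditioned model with degree generating function $g_\mu(1-q+qx)$.

For $x\in[-1,1]$, the argument $1-q+qx$ lies in $[0,1]$. The first claim now follows from Theorem 1. For the second, the piecewise linear interpolation of $k\mapsto x^k$ is convex when $x\in[0,1]$, and Jensen's inequality applies.

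(d) We use Salez's theorem [6, Theorem 1 and Eq. (8)]. It concerns a multigraph parameter $u$ that is additive over disjoint unions. The increments $u(G+ij)-u(G)$ must be uniformly bounded, and must form a conditionally negative semidefinite matrix. Then $Eu/N$ converges for the configuration model with i.i.d. degrees of finite mean, and the limit is concave in the degree law.

For the Viana–Bray model with $\beta<\infty$, take $u(G)=E_J\log\sum_{\mathbf S}e^{-\beta\mathcal H}$. Its increments are

$$E\log\cosh\beta J-\sum_{r\ge1}\frac{E\tanh^{2r}\beta J}{2r}\,E\,\omega(S_iS_j)^{2r}.$$

They are bounded by $\beta E|J|$, and they equal a constant minus a positive semidefinite matrix. Hence $F$ exists and is convex in $\mu$. Both properties extend to $\beta=\infty$ by uniform approximation.

Applying (a) to a mixture of two Poisson laws, and then convexity in $\mu$, gives the first claim. Applying (b) to $\frac12(\delta_{d-1}+\delta_{d+1})$ in the same way gives (4). ∎

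### 6.2 Proof of Theorem 3

For a fixed hypergraph with $M$ independent clauses, let

$$\Psi=-\beta^{-1}E\log\mathrm{Av}\,e^{-\beta\mathcal H}+M\chi ,$$

with the usual convention at $\beta=\infty$. This quantity has two properties:

1. Adding a clause does not decrease $\Psi$.
2. Erasing a clause that contains a spin of degree one leaves $\Psi$ unchanged.

For the $p$-spin model with $\beta<\infty$, write

$$e^{-\beta H_J}=\cosh(\beta J)\,\big(1-\tanh(\beta J)S_1\cdots S_p\big).$$

The first property follows from Jensen's inequality in the sign of $J$, and the second from averaging over the spin of degree one. Both persist as $\beta\to\infty$. For K-SAT at $\beta=\infty$, they hold because $H_J\ge0$ and a spin of degree one can always satisfy its clause.

Let $d$ be the common mean, and consider the profile

$$\lambda=\kappa\mu+(1-\kappa)\,d\,\delta_1 .$$

We have $\|\lambda\|=d$ and $\Gamma_\lambda=\kappa\Gamma_\mu\ge\Gamma_\nu$. By (10), $\nu\lesssim\lambda$.

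Realize $\lambda$ with $N'=\lfloor\kappa N\rfloor$ spins of i.i.d. degrees of law $\mu$, and $\lfloor(1-\kappa)dN\rfloor$ extra spins of degree one. This system and the system with degree law $\nu$ both have $dN/p+O(1)$ clauses on average. Hence $Nf_N(\nu)\le E\Psi+o(N)$, where $\Psi$ refers to the system just built.

Erase all clauses that contain an extra spin, which does not change $\Psi$. Condition on the degrees and on the number $M'$ of remaining clauses. The sequence of sockets used by these clauses has a law invariant under permutations of the sockets of the first $N'$ spins. The remaining clauses are therefore distributed as the first $M'$ clauses of the model built on those spins alone. Adding the other clauses of that model does not decrease $\Psi$, so

$$E\Psi\le N'f_{N'}(\mu)+O(1).$$

This proves the inequality.

Finally, let $d$ be odd. On $[-1,1)$ we have $x^d<e^{d(x-1)}$, so the ratio

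$$\frac{\Gamma_{\delta_d}(x)}{\Gamma_{\mathrm{Po}(d)}(x)}=\frac{x^d-1+d(1-x)}{e^{d(x-1)}-1+d(1-x)}$$

is smaller than one. It extends continuously to $x=1$, with value $(d-1)/d$. Its maximum on $[-1,1]$ is therefore smaller than one. ∎

## 7. The role of parity

We now prove Theorem 4. Let $W_k$ be a sum of $k$ independent fair signs, and put $a_k=E|W_k|$. The first values are

$$a_1=a_2=1,\qquad a_3=a_4=\tfrac32,\qquad a_5=\tfrac{15}8 .$$

### 7.1 A broader distribution with a lower energy

Let $D$ be a large integer and $\eta=D^{-3/4}$. For a law $\sigma$ on $\{1,2,3\}$, we claim that in the $\pm1$ Viana–Bray model at $\beta=\infty$,

$$F\big((1-\eta)\sigma+\eta\,\delta_D\big)=-\sum_k\sigma_ka_k+O(D^{-1/4}). \tag{11}$$

By (2), we may fix the numbers of spins of each degree. Call the spins of degree $D$ large and the others small. There are at most $3N$ small sockets, among a total of order $ND^{1/4}$. The expected number of edges with two small endpoints, loops included, is thus $O(ND^{-1/4})$. Erase these edges, at a cost of the same order in the energy, and let $k_i'$ be the new degrees.

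Now fix the graph. For a configuration $\xi$ of the large spins, let $Y_\xi$ be the energy minimized over the small spins. The small spins no longer interact with each other, and the edges between large spins have mean energy zero. Hence

$$E_JY_\xi=-\sum_{i\text{ small}}a_{k_i'}\qquad\text{for every }\xi .$$

Flipping one coupling changes $Y_\xi$ by at most $2$. By the bounded differences inequality, $Y_\xi-E_JY_\xi$ is subgaussian with variance proxy $M$, the number of edges. Here $M=O(ND^{1/4})$. Minimizing over at most $2^{\eta N}$ configurations $\xi$ lowers the mean by at most

$$\sqrt{2M\eta N\log2}=O(ND^{-1/4}).$$

On average, only $O(ND^{-1/4})$ small spins have $k'_i\ne k_i$. This proves (11).

Define $\nu$ by taking $\sigma=\delta_2$, and $\mu$ by taking $\sigma=\frac12(\delta_1+\delta_3)$. Then $\mu$ is a mean-preserving spread of $\nu$. As $D\to\infty$, $F(\nu)\to-1$ while $F(\mu)\to-5/4$. This proves (a). ∎

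### 7.2 Even degrees

For $H_J=JS_1$ the spins do not interact, and $F_N(\mu)=-\sum_k\mu_ka_k$. For every integer $m$,

$$|m|=\frac1\pi\int_0^\pi\frac{1-\cos mt}{1-\cos t}\,dt .$$

Since $E\cos(tW_k)=\cos^kt$, the substitution $x=\cos t$ and an integration by parts give

$$-F_N(\mu)=\frac1\pi\int_{-1}^1\frac{1-g_\mu(x)}{(1-x)\sqrt{1-x^2}}\,dx=\frac1\pi\int_{-1}^1g_\mu'(x)\sqrt{\frac{1+x}{1-x}}\,dx .$$

The whole interval $[-1,1]$ appears already in this simplest model.

For $\mathrm{Po}(d)$, substitute $x=1-s$. For $\delta_d$ with $d$ even, the last expression equals $\frac{2d}\pi\int_0^1x^d(1-x^2)^{-1/2}dx$, where we substitute $x=e^{-s}$. The result is

$$F_N(\delta_d)-F_N(\mathrm{Po}(d))=\frac d\pi\int_0^\infty e^{-sd}\,v(s)\,ds,\qquad v(s)=\sqrt{\frac{(2-s)^+}s}-\frac2{\sqrt{e^{2s}-1}} .$$

The function $v$ has the sign of $u(s)=(2-s)(e^{2s}-1)-4s$. We have $u(0)=u'(0)=0$, $u''(s)=4(1-s)e^{2s}$ and $u(2)<0$. Hence $v$ changes sign exactly once, from positive to negative, at some $s_0>0$. It follows that $\int_0^\infty e^{-(s-s_0)d}\,v(s)\,ds$ increases with $d$.

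It is therefore enough to check $d=2$. Keeping only the degrees $1,\dots,5$,

$$-F_N(\mathrm{Po}(2))>e^{-2}\big(2+2+2+1+\tfrac12\big)>1=-F_N(\delta_2).$$

This proves (b). ∎

## 8. Summary and conclusions

For Ising models satisfying (A1) and (A2), degree distributions with the same finite mean can be compared without solving the model. It is enough that their generating functions are ordered on $[-1,1]$. By Lemma 8, these are exactly the comparisons generated by the elementary change (8) and its limits. We do not claim that the condition is necessary for a given model.

The parity restriction agrees with the numerical data of [12] for the $\pm1$ Viana–Bray model. The extrapolated ground state energies for $d=4,5,6,7$ are $-1.472$, $-1.673$, $-1.826$ and $-1.990$. They satisfy (4) at $d=5$, and suggest that it fails at $d=6$.

We have found the optimal distribution among all laws of a given mean only when each clause vanishes with probability at least $1/2$. Without that assumption, two natural questions remain open. The first is whether a fixed odd degree is optimal among all laws of the same mean. The second is whether a fixed even degree does at least as well as Poissonian degrees in the Viana–Bray model. By Theorem 4(b), a proof of the latter would have to use more than the symmetry (A2).
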